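# Which Poverty Measures Lead to Equitable Transfers?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which poverty measures can be minimized equitably when cash transfers are targeted with imperfect proxies. Sahoo, Blumenstock, Niehaus, Selker and Wager (2026) link their notion of weak equity to convexity, for measures that average an individual loss. We consider every continuous, monotone function of the consumption distribution. Weakly equitable optimal policies exist in all populations with imperfect proxies if and only if the measure satisfies the Pigou–Dalton transfer principle. Additivity, convexity and differentiability are all unnecessary. When the principle fails, nearly the whole budget can go to the richer of two groups, even if the proxy is almost uninformative. When proxies can certify that a household is not poor, the principle remains sufficient for rank-dependent measures, but not in general.

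## 1 Introduction

A government that designs cash transfers by minimizing a poverty measure lets that measure decide who gets paid. The choice matters even when consumption is observed: minimizing the poverty rate sends money to households just below the line and passes over the poorest (Bourguignon and Fields, 1990). Real programs observe only proxies for consumption, so each eligibility group mixes poorer and richer households. Which measures can then be trusted to favor the poorer groups?

Sahoo et al. (2026) formalize this question by calling a family of policies *weakly equitable* if each budget increase gives at least as much to a group that is currently poorer in the sense of stochastic dominance. They study measures of the form $\mathbb E[L(\text{consumption})]$. Their Theorem 1 shows that weak equity fails in some population if the decreasing loss $L$ is bounded, integrable and nonconvex. Their Theorem 2 shows that it holds if $L$ is bounded, strictly convex and differentiable, or if $L$ is the loss of a Foster–Greer–Thorbecke (FGT) index of order at least one and the budget is below the poverty line.

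These results leave out convex losses as simple as the sum of the poverty gaps at two lines. More importantly, they leave out the nonadditive measures, including those of Sen (1976), Thon (1979) and Shorrocks (1995). For such measures the value of paying one group depends on what all other groups receive, so the problem cannot be solved one group at a time.

**Equity and the Transfer Principle.** We answer the question for all continuous, monotone poverty measures, under the same assumption on proxies. The dividing line is the transfer principle, which says that a mean-preserving spread of consumption does not lower measured poverty.

If a measure violates the principle, there is a population with two equal groups in which every optimal policy gives almost everything to the richer group (Theorem 1). The counterexamples of Sahoo et al. concentrate each group near a single consumption level. In ours, the two groups can be arbitrarily close in total variation, so weak proxies offer no protection.

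If a measure satisfies the principle, optimal policies exist and can be chosen weakly equitable, even when the optimization problem is nonconvex (Theorem 2). The proof uses no first-order conditions for the measure. It rests on a projection that removes inequities from a policy without changing its cost or raising the poverty gap at any line.

**The Role of Imperfect Proxies.** The assumption on proxies implies that every group contains some very poor households. We also ask what happens without it. Measures that are convex and submodular remain equitable, and these include every rank-dependent measure that satisfies the transfer principle (Theorem 6). But the principle no longer suffices in general. A smooth function of the poverty gaps at several lines is equitable in every population only if it is a transformation of a weighted sum of those gaps (Theorem 7).

**Related Work.** The closest work is Sahoo et al. (2026), whose model and equity criterion we adopt. Targeting with limited information goes back to Kanbur (1987) and Glewwe (1992); see also De Wachter and Galiani (2006) and Yamin (2025). Comparing distributions by their poverty gaps at all lines follows Atkinson (1987), and Duclos, Makdissi and Wodon (2005) apply such comparisons to marginal program reforms.

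Our results also relate to characterizations of strong risk aversion by a preference for diversification or insurance (Chateauneuf and Lakhnati, 2007; Maccheroni et al., 2025; He, Liu and Wang, 2026). The necessity argument here has less to work with: it sees only optimal choices between two equal, stochastically ordered groups, and moving money between them shifts everyone's consumption. We use a random walk to make the unwanted shifts cancel.

Several ingredients are borrowed. Reduction to elementary spreads follows Rothschild and Stiglitz (1970). Our projection is a relative of isotonic regression (Barlow and Brunk, 1972), and plays the role that comonotone improvement plays in risk sharing (Landsberger and Meilijson, 1994). The exchange argument in Theorem 6 is due to Quah (2007). The condition for a rank-dependent functional to be averse to spreads goes back to Chew, Karni and Safra (1987), and Wang and Yu (2026) study submodularity of related functionals.

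## 2 Targeting with a General Poverty Measure

A *population* $F$ is a joint distribution of covariates $X$, with values in a Borel set $\mathcal X\subseteq\mathbb R^d$, and consumption $Y\ge 0$. Throughout, each conditional distribution $F_x$ of $Y$ given $X=x$ has a density. A *policy* is an $F_X$-measurable function $t:\mathcal X\to\mathbb R_+$ with finite cost $\mathbb E[t(X)]$. Post-transfer consumption is $Z_t=Y+t(X)$. Its law lies in the set $\mathcal D$ of distributions on $\mathbb R_+$ that have a density.

We write $\mu\preceq\nu$ if $\nu$ first-order stochastically dominates $\mu$, and $\mu\oplus a$ for $\mu$ shifted by $a\in\mathbb R$. The *gap curve* of $\mu$ is
$$G_\mu(z)=\int (z-y)_+\,d\mu(y),\qquad z\ge0,$$
and $G_t$ denotes the gap curve of $Z_t$.

**Definition 1 (Poverty Measure).** A poverty measure is a function $P:\mathcal D\to\mathbb R$ such that $P(\mu)\ge P(\nu)$ whenever $\mu\preceq\nu$, and $P(\mu_n)\to P(\mu)$ whenever $\mu_n\to\mu$ weakly within $\mathcal D$. For a random variable $Z$, we write $P(Z)$ for the value at its law.

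**Definition 2 (Optimal Policies).** A policy is optimal at budget $B\ge0$ if it solves
$$\min_t\{P(Z_t):\mathbb E[t(X)]\le B\}.\tag{1}$$
An optimal family $t(\cdot;B)$ selects an optimal policy at each budget.

We call $P$ *convex* if $J(t):=P(Z_t)$ is convex in $t$ in every population. We call it *submodular* if $J(t\vee t')+J(t\wedge t')\le J(t)+J(t')$ in every population. Neither property is assumed unless stated.

**Example 1 (Expected Loss).** Let $P(\mu)=\int L\,d\mu$ with $L$ bounded and nonincreasing. This is continuous on $\mathcal D$ because $L$ has only countably many jumps. It covers the poverty rate, the other indices of Foster, Greer and Thorbecke (1984), and every loss in Theorems 1 and 2 of Sahoo et al.

**Example 2 (Rank-Dependent Measures).** Let $Q_\mu$ be the quantile function of $\mu$, and let
$$P(\mu)=\int_0^1 w(p)\,L(Q_\mu(p))\,dp.$$
Here $L$ is bounded, nonincreasing and not constant on $(0,\infty)$. The weight $w:[0,1)\to\mathbb R_+$ is bounded, right-continuous and not identically zero. The Sen–Shorrocks–Thon index at poverty line $c$ has $w(p)=2(1-p)$ and $L(y)=(1-y/c)_+$.

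**Example 3 (Sen Index).** If $H$ is the distribution function of $\mu$, Sen's original index is
$$P(\mu)=\frac1c\int_0^c\Big(2H(y)-\frac{H(y)^2}{H(c)}\Big)dy,$$
with $P(\mu)=0$ when $H(c)=0$.

### 2.1 Weakly Equitable Policies

The next definition and assumption are from Sahoo et al. (2026).

**Definition 3 (Weak Equity).** A family $t(\cdot;B)$ is weakly equitable if, for $0\le B'\le B$ and covariates $x,x'$,
$$F_x\oplus t(x;B')\preceq F_{x'}\oplus t(x';B')\ \Longrightarrow\ t(x;B)-t(x;B')\ge t(x';B)-t(x';B').\tag{2}$$

Problem (1) determines policies only almost everywhere. We therefore allow an $F_X$-null set $N_B$ at each budget, and require (2) for all $x,x'\notin N_B\cup N_{B'}$. Appendix A.8 shows that, under the assumption below, these sets can be taken empty for any measure that ignores consumption above a poverty line, and for the losses in Theorem 2 of Sahoo et al.

**Assumption 1 (Imperfect Proxies).** For a fixed $c>0$, every $F_x$ has a continuous density that is positive on $(0,c)$.

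**Definition 4 (Transfer Principle).** $P$ satisfies the transfer principle if $G_\mu\le G_\nu$ implies $P(\mu)\le P(\nu)$.

This is the usual statement of the Pigou–Dalton principle in terms of second-order stochastic dominance. We first show that any violation of it, however small or irregular, leads to an extreme violation of equity.

**Theorem 1.** *Let $P$ be a poverty measure that violates the transfer principle, and let $0<\varepsilon<1$. There are a budget $B>0$ and a population satisfying Assumption 1, with two equally likely covariate values $x_1,x_2$, such that:*

*(a) $F_{x_1}\preceq F_{x_2}$ and $0<d_{\mathrm{TV}}(F_{x_1},F_{x_2})\le\varepsilon$;*

*(b) optimal policies at $B$ exist, and all of them satisfy $t(x_1)<\varepsilon\, t(x_2)$.*

*In particular, no optimal family for this population is weakly equitable.*

For the converse we need to break ties, since a measure may be indifferent among many policies. It is enough to discard policies that can be improved upon at all poverty lines simultaneously.

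**Definition 5 (Undominated Policy).** A policy $t$ is undominated if no policy $t'$ of equal or lower cost has $G_{t'}\le G_t$ and $G_{t'}\ne G_t$.

**Theorem 2.** *(a) If a poverty measure satisfies the transfer principle, then (1) has an undominated solution in every population and at every budget.*

*(b) Under Assumption 1, every family of undominated policies is weakly equitable.*

The two theorems give the characterization.

**Corollary 3.** *A poverty measure has a weakly equitable optimal family in every population satisfying Assumption 1 if and only if it satisfies the transfer principle.*

For such measures, *every* optimal family is weakly equitable whenever the solutions of (1) are unique. The same is true if the principle holds strictly, meaning that $G_\mu\le G_\nu$ and $\mu\neq\nu$ imply $P(\mu)<P(\nu)$. In both cases all solutions are undominated.

The principle is easy to check in our examples.

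**Proposition 4.** *For the measures of Example 2, the following are equivalent:*

*(i) $P$ satisfies the transfer principle;*

*(ii) $L$ is convex and $w$ is nonincreasing;*

*(iii) $P$ is convex and submodular.*

*Suppose these hold and $w>0$. Then the solution of (1) is almost everywhere unique if either (a) $L$ is strictly convex, or (b) $L$ is positive on $[0,c)$ and zero on $[c,\infty)$, Assumption 1 holds, and $B<c$.*

Taking $w\equiv1$ recovers Theorems 1 and 2 of Sahoo et al. and closes the gap between them: a bounded nonincreasing loss is equitable in the sense of Corollary 3 exactly when it is convex. The Sen–Shorrocks–Thon index also has unique, weakly equitable optimal policies for $B<c$.

Sen's original index is not equitable, because it is known to violate the transfer principle. For instance, place half the population near $c/2$ and half just below $c$. The index is close to $3/8$. A small spread that lifts half of the second group over the line lowers it to nearly $1/3$.

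## 3 Variations and Extensions

### 3.1 Repairing an Inequitable Policy

The proof of Theorem 2 gives a way to repair a policy that was chosen by other means. Let
$$D(x,x')=\inf\{a\ge0:F_x\preceq F_{x'}\oplus a\}\in[0,\infty]$$
be the smallest payment that makes group $x'$ at least as well off as group $x$. Let $\mathcal K$ be the set of $g\in L^2(F_X)$ such that
$$g(x')\le g(x)+D(x,x')\tag{3}$$
for all $x,x'$ outside some null set. This set is nonempty, closed and convex.

**Proposition 5.** *In any population, let $t$ be a bounded policy and let $\hat t$ be its $L^2$ projection onto $\mathcal K$. Then $\hat t$ is a bounded policy with the same cost, and $G_{\hat t}\le G_t$. Under Assumption 1, projecting each member of any family of bounded policies yields a weakly equitable family.*

The projection does not depend on $P$, and it weakly lowers every measure that satisfies the transfer principle. With finitely many groups it is a quadratic program.

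### 3.2 Proxies That Can Rule Out Poverty

Assumption 1 fails if some covariate, such as a payroll record, certifies a minimum level of consumption. If a certified rich group receives nothing, then (2) forbids cutting a poorer group's transfer as the budget grows. Weak equity thus acquires a second component, monotonicity in the budget.

**Theorem 6.** *Let $P$ be a convex and submodular poverty measure. Every population has an optimal family that is weakly equitable and nondecreasing in $B$.*

By Proposition 4, Corollary 3 therefore holds for expected losses and rank-dependent measures with Assumption 1 removed. For other measures the assumption is essential.

**Theorem 7.** *Let $0<c_1<\dots<c_k$ and $P(\mu)=\Phi(G_\mu(c_1),\dots,G_\mu(c_k))$. Suppose $\Phi$ is continuous and nondecreasing on $\mathbb R_+^k$, and continuously differentiable with nonzero gradient on $(0,\infty)^k$. Then every population has a weakly equitable optimal family if and only if $P(\mu)$ is a nondecreasing function of $\sum_j a_jG_\mu(c_j)$ for some fixed weights $a_j\ge0$.*

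Every measure in Theorem 7 satisfies the transfer principle. The measure $G_\mu(c_1)^2+G_\mu(c_2)^2$ is also convex, so submodularity cannot be dropped from Theorem 6.

## 4 Discussion & Implications

Under Assumption 1, a planner who accepts the transfer principle pays nothing for weak equity. The planner may weight households by rank, combine several poverty lines, or take the worst case over finitely many measures that satisfy the principle. Since Theorem 2(b) does not mention $P$, the planner may even change measures as the budget grows. Convexity of the individual loss matters because it is the form that the transfer principle takes for additive measures.

Two questions remain open. Without Assumption 1, we have exact answers for rank-dependent measures and for smooth functions of several gaps, but not for all measures. Our results also treat $F$ as known. Applying Proposition 5 to a learned policy would require estimating $D$, which is sensitive to the tails of the conditional distributions.

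## A Proofs

### A.1 Additional Lemmas

We break ties using
$$R(t):=\mathbb E[e^{-Z_t}]=\int_0^\infty G_t(z)e^{-z}\,dz.$$
The functional $R$ is strictly convex in $t$, and each $G_t(z)$ is convex in $t$. Gap curves are continuous, so $G_{t'}\le G_t$ and $G_{t'}\neq G_t$ imply $R(t')<R(t)$. A *sign* is a random variable uniform on $\{-1,1\}$. The following lemmas are proved in Appendix B.

**Lemma 8.** *Suppose the poverty measure $P$ violates the transfer principle, and let $0<\delta<1$. There exist $h>0$, a finitely valued random variable $S\ge0$, an event $A$ with $0<\Pr(A)\le\delta$, a random variable $U\in[h,2h]$ with a continuous density on $\mathbb R$, and a sign $\xi$, with the following properties. The three objects $(S,1_A)$, $U$ and $\xi$ are independent, and $V=S+U$ satisfies*
$$P(V+h\xi1_A)<P(V).$$

**Lemma 9.** *Let $t_n$ be policies of cost at most $B$. Along a subsequence, $Z_{t_n}$ converges in law to some $\nu\in\mathcal D$. Moreover, there is a policy $t$ of cost exactly $B$ with $G_t\le G_\nu$.*

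**Lemma 10.** *Let $t$ be undominated, in any population. For all $x,x'$ outside a null set and all $a\in\mathbb R$,*
$$F_x\preceq F_{x'}\oplus a\ \Longrightarrow\ t(x')\le (t(x)+a)_+.\tag{4}$$

**Lemma 11.** *Every convex poverty measure satisfies the transfer principle.*

### A.2 Proof of Theorem 1

We divide the spread in Lemma 8 into many small steps. Each step moves money from a poorer half of the population to a richer half, and at least one step must lower $P$.

#### A.2.1 Dividing the Spread

Apply Lemma 8 with $\delta=\varepsilon/4$. Let $\xi_1,\xi_2,\dots$ be further independent signs. For an integer $n$, put $b=h/n$ and
$$V_k=V+kb\,\xi1_A+b(\xi_1+\dots+\xi_k)1_{A^c},\qquad 0\le k\le n.$$
Since $V\ge h$, we have $V_k\ge(n-k)b$. The law of $V_k$ is a finite mixture of translates of the law of $U$, so it lies in $\mathcal D$.

The variance of $b(\xi_1+\dots+\xi_n)$ is $h^2/n$. Hence $V_n\to V+h\xi1_A$ in probability. By continuity of $P$, and of translation in $L^1$, we can fix $n$ such that
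$$P(V_n)<P(V_0)\qquad\text{and}\qquad d_{\mathrm{TV}}(U-s,U)\le\varepsilon/2\ \text{ for all }s\in[0,b].$$
Choose $k\ge1$ with $P(V_k)<P(V_{k-1})$, and set
$$X=\xi1_A+\xi_k1_{A^c},\qquad T=V+b(\xi_1+\dots+\xi_{k-1})1_{A^c}.$$
Then $X$ is a sign independent of $(T,1_A)$, and
$$V_{k-1}=T+(k-1)bX1_A,\qquad V_k=V_{k-1}+bX.$$

#### A.2.2 Construction of the Population and Budget

The function $g(s)=P(V_{k-1}+sX)$ is continuous on $[0,b]$, and $g(b)<g(0)$. Let $s^*>0$ be its smallest minimizer. Define
$$Y=V_{k-1}-s^*1\{X=-1\}\ge0,\qquad B=s^*/2,\qquad x_1=-1,\quad x_2=1.$$
The conditional laws $F_{x_1}$ and $F_{x_2}$ are those of
$$T-(k-1)b1_A-s^*\qquad\text{and}\qquad T+(k-1)b1_A.$$
They have continuous densities, they are distinct, and $F_{x_1}\preceq F_{x_2}$. Since $T$ is the sum of $U$ and an independent variable,
$$d_{\mathrm{TV}}(F_{x_1},F_{x_2})\le2\Pr(A)+d_{\mathrm{TV}}(U-s^*,U)\le\varepsilon.$$

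Feasible policies are the pairs $(t_1,t_2)\ge0$ with $t_1+t_2\le s^*$. The policy $(s^*-s,s)$ yields consumption $V_{k-1}+sX$ and hence the value $g(s)$. By monotonicity of $P$, a feasible pair $(t_1,t_2)$ has value at least $g(t_2)$. This exceeds $g(s^*)$ unless $t_2=s^*$. So $(0,s^*)$ is the unique optimal policy.

#### A.2.3 Enforcing Assumption 1

As in Sahoo et al., we finish by perturbing a unique optimum. Let $\kappa$ have density $ye^{-y}$ on $\mathbb R_+$, and replace each $F_{x_i}$ by $(1-\eta)F_{x_i}+\eta\kappa$. For $0<\eta<1$, this population satisfies Assumption 1 and part (a).

The objective is jointly continuous in $(t_1,t_2,\eta)$, and the feasible set is compact. So optimal policies exist, and any limit of optimal policies as $\eta\to0$ is optimal at $\eta=0$. That limit must be $(0,s^*)$, which gives part (b) for small $\eta$. Finally, the only feasible policy at budget zero is $t=0$, so (2) fails with $B'=0$. ∎

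### A.3 Proof of Theorem 2

#### A.3.1 Existence

Apply Lemma 9 to a minimizing sequence for (1). By continuity, $P(\nu)$ equals the infimum. By the transfer principle, $P(Z_t)\le P(\nu)$. Thus (1) has a solution.

Now apply Lemma 9 to a sequence of solutions along which $R$ tends to its infimum over all solutions. The resulting policy $t$ costs $B$ and is again a solution. It also satisfies $R(t)\le\int e^{-y}d\nu(y)$, so it attains that infimum. Denote this policy by $t_B$.

Any policy dominating $t_B$ would solve (1) and have strictly smaller $R$. Hence $t_B$ is undominated.

#### A.3.2 Weak Equity

Let $t(\cdot;B)$ be a family of undominated policies, and let $N_B$ be the null sets from Lemma 10. Suppose $x,x'\notin N_B\cup N_{B'}$ satisfy the premise of (2). Equivalently,
$$F_x\preceq F_{x'}\oplus a,\qquad a:=t(x';B')-t(x;B').\tag{5}$$
By Assumption 1, $F_{x'}$ has mass arbitrarily close to zero. If $a$ were negative, then $F_{x'}\oplus a$ would have mass on $(-\infty,0)$, where $F_x$ has none. This contradicts (5), so $a\ge0$.

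Lemma 10 at budget $B$ now gives $t(x';B)\le t(x;B)+a$, which is the conclusion of (2). ∎

### A.4 Proof of Proposition 4

#### A.4.1 Equivalence

**(i) implies (ii).** The transfer principle extends to finitely supported laws whose atoms are continuity points of $L$. Indeed, adding independent uniform noise on $[0,\eta]$ preserves the order of gap curves and moves quantiles by at most $\eta$, and we can let $\eta\to0$.

Let $0<a<a+h<a+2h$ be continuity points of $L$. Let $I,I'\subset[0,1)$ be disjoint intervals of equal length, with $I$ on the left. Define $Q_\mu$ to be $a$ to the left of $I$, $a+2h$ to the right of $I'$, and $a+h$ elsewhere. Obtain $Q_\nu$ by changing the value to $a$ on $I$ and to $a+2h$ on $I'$. Then $G_\mu\le G_\nu$, so
$$[L(a)-L(a+h)]\int_Iw\ \ge\ [L(a+h)-L(a+2h)]\int_{I'}w.\tag{6}$$

Choose $p$ with $w(p)>0$, and take $I=[p,p+\eta)$ and $I'=[p+\eta,p+2\eta)$. Dividing by $\eta$ and letting $\eta\to0$ gives $2L(a+h)\le L(a)+L(a+2h)$. Taking limits from the right, the right-continuous version of $L$ satisfies this for all $a,h>0$. A bounded midpoint-convex function on $(0,\infty)$ is convex and continuous. So $L$ is convex on $(0,\infty)$, and, being nonincreasing, on $\mathbb R_+$.

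Next choose $a>0$ at which $L'(a)$ exists and is negative. Dividing (6) by $h$ and letting $h\to0$ gives $\int_Iw\ge\int_{I'}w$. By right-continuity, $w$ is nonincreasing.

**(ii) implies (iii).** Let $W(q)=\int_0^qw$, which is concave, and let $H_Z$ be the distribution function of $Z$. For $y>0$ we have $L(y)=L(\infty)+\int_y^\infty|L'(s)|\,ds$. Therefore
$$P(Z)=L(\infty)W(1)+\int_0^\infty W(H_Z(s))\,|L'(s)|\,ds.\tag{7}$$

At each $s$, the numbers $H_Z(s)$ and $H_{Z'}(s)$ lie between $H_{Z\vee Z'}(s)$ and $H_{Z\wedge Z'}(s)$, and the two pairs have the same sum. Concavity of $W$ and (7) give submodularity.

Let $U$ be uniform on $[0,1)$ and defined on the same space as $Z$. Since $w$ is nonincreasing, $\mathbb E[w(U)1\{Z\le s\}]\le W(H_Z(s))$, with equality for $U=H_Z(Z)$. By (7),
$$\mathbb E[w(U)L(Z)]\le P(Z),\qquad\text{with equality for }U=H_Z(Z).$$
For $\bar Z=\theta Z+(1-\theta)Z'$ and $U=H_{\bar Z}(\bar Z)$, it follows that
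$$P(\bar Z)=\mathbb E[w(U)L(\bar Z)]\le\mathbb E\big[w(U)\{\theta L(Z)+(1-\theta)L(Z')\}\big]\le\theta P(Z)+(1-\theta)P(Z').\tag{8}$$
This proves convexity.

**(iii) implies (i).** This is Lemma 11.

#### A.4.2 Uniqueness

If $t$ and $t'$ are both optimal, equality holds in (8) for $Z=Z_t$, $Z'=Z_{t'}$ and $\theta=1/2$. Since $w>0$, the loss $L$ is almost surely affine between $Z_t$ and $Z_{t'}$. In case (a), this forces $t=t'$ almost everywhere.

In case (b), we first show that every solution satisfies $t\le c$ almost everywhere. Otherwise $t\wedge c$ has the same value and costs strictly less. Because $B<c$, Assumption 1 gives $\Pr(Z_{t\wedge c}<c)>0$. The convex loss $L$ is strictly decreasing on $(0,c)$. So spending the savings on a uniform transfer strictly lowers $P$, a contradiction.

Now suppose $t(x)<t'(x)\le c$. Given $X=x$, the event $Z_t<c<Z_{t'}$ has positive probability. On this event $L$ is not affine on $[Z_t,Z_{t'}]$. Such $x$ therefore form a null set, and by symmetry $t=t'$ almost everywhere. ∎

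### A.5 Proof of Proposition 5

The set $\mathcal K$ is preserved by adding constants, so $\mathbb E[\hat t]=\mathbb E[t]$. Since $D\ge0$, it is also preserved by clipping values to $[0,\sup t]$. Clipping does not increase the distance to $t$, so uniqueness of the projection gives $0\le\hat t\le\sup t$.

Fix $z\ge0$ and $\eta>0$, and let
$$\varphi(y)=\frac1\eta\int_z^{z+\eta}(r-y)_+\,dr.$$
This function is convex. Its derivative is bounded and has Lipschitz constant $1/\eta$. Define
$$m(x,s)=-\mathbb E[\varphi'(Y+s)\mid X=x],\qquad T_x(s)=s+\eta\,m(x,s).$$
The Lipschitz bound makes $T_x$ nondecreasing.

We claim that $g(x):=T_x(\hat t(x))$ belongs to $\mathcal K$. Take $x,x'$ outside the exceptional set for $\hat t$, with $a:=D(x,x')<\infty$. Stochastic dominance is preserved under limits, so $F_x\preceq F_{x'}\oplus a$. Since $-\varphi'$ is nonincreasing, $m(x',s+a)\le m(x,s)$ for every $s$. Hence
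$$g(x')\le T_{x'}(\hat t(x)+a)\le T_x(\hat t(x))+a=g(x)+a,$$
which proves the claim.

The projection inequality $\mathbb E[(t-\hat t)(g-\hat t)]\le0$ and convexity of $\varphi$ now give
$$\mathbb E[\varphi(Z_t)]-\mathbb E[\varphi(Z_{\hat t})]\ge\mathbb E\big[(t-\hat t)\,\varphi'(Z_{\hat t})\big]=-\eta^{-1}\,\mathbb E[(t-\hat t)(g-\hat t)]\ge0.$$
Letting $\eta\to0$ yields $G_t(z)\ge G_{\hat t}(z)$.

Finally, suppose Assumption 1 holds and the projected family satisfies (5). As in Appendix A.3.2, $a\ge0$, so $D(x,x')\le a$. Then (3) at budget $B$ gives the conclusion of (2). ∎

### A.6 Proof of Theorem 6

By Lemma 11, $P$ satisfies the transfer principle. Let $t_B$ be the policies from Appendix A.3.1.

#### A.6.1 Monotonicity in the Budget

Fix $B'<B$, and write $t=t_B$ and $t'=t_{B'}$. These policies cost exactly $B$ and $B'$, so
$$\theta:=\frac{\mathbb E[(t'-t)_+]}{\mathbb E[(t-t')_+]}\in[0,1).$$
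Suppose $\theta>0$. Following Quah (2007), consider
$$s=\theta t'+(1-\theta)(t\vee t'),\qquad s'=\theta t+(1-\theta)(t\wedge t').$$
By the choice of $\theta$, these cost $B$ and $B'$ respectively. Convexity and submodularity give
$$J(s)+J(s')\le\theta\{J(t)+J(t')\}+(1-\theta)\{J(t\vee t')+J(t\wedge t')\}\le J(t)+J(t').$$
So $s$ and $s'$ are optimal at their budgets.

The functional $R$ is strictly convex and satisfies $R(t\vee t')+R(t\wedge t')=R(t)+R(t')$. Also, $t\ne t\wedge t'$ with positive probability. The same computation therefore gives $R(s)+R(s')<R(t)+R(t')$. This is impossible, since $t$ and $t'$ minimize $R$ among solutions. Hence $\theta=0$, and $t_{B'}\le t_B$ almost everywhere.

#### A.6.2 Weak Equity

For each $B$, the supremum of $t_q$ over rational $q\in[0,B]$ is at most $t_B$ almost everywhere, and it has cost $B$. So the two agree almost everywhere. Let $N_B$ be the union of the set where they differ and the null set from Lemma 10. Then $t_{B'}\le t_B$ outside $N_B\cup N_{B'}$, for all $B'\le B$.

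Suppose $x,x'\notin N_B\cup N_{B'}$ satisfy (5). By Lemma 10, either $t_B(x')\le t_B(x)+a$ or $t_B(x')=0$. The first case is the conclusion of (2). In the second, the increment at $x'$ is at most zero and the increment at $x$ is at least zero, so the conclusion again holds. ∎

### A.7 Proof of Theorem 7

The weighted sum of gaps is the expectation of the convex loss $\sum_ja_j(c_j-y)_+$, so Theorem 6 applies to it. Its minimizers also minimize any nondecreasing function of it. This proves sufficiency. For necessity, suppose that $P$ is not of the stated form.

#### A.7.1 A Direction in Which the Gradient Turns

For $\gamma\in\mathbb R^k$, set $c_0=\gamma_0=0$ and
$$s_j=\frac{\gamma_j-\gamma_{j-1}}{c_j-c_{j-1}}\quad(1\le j\le k),\qquad s_{k+1}=1.$$
The set $\Gamma=\{\gamma:0<s_1<\dots<s_k<1\}\subset(0,\infty)^k$ is open and convex. Gap curves are convex with slopes in $[0,1]$, so the closure of $\Gamma$ contains every vector $(G_\mu(c_j))_j$.

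Let $n=\nabla\Phi/\|\nabla\Phi\|$. We claim that $n$ is not constant on $\Gamma$. If $n\equiv a$, then $a\ge0$, and on the convex set $\Gamma$ the function $\Phi$ is an increasing function of $a\cdot\gamma$. The implication $a\cdot\gamma\le a\cdot\gamma'\Rightarrow\Phi(\gamma)\le\Phi(\gamma')$ extends to the closure, by moving both points toward a common interior point. Then $P$ has the stated form, a contradiction.

Call $v\in\mathbb R^k$ *admissible* at $\gamma\in\Gamma$ if $s_j<v_j<s_{j+1}$ for all $j$. Each point of $\Gamma$ has a neighborhood throughout which the same $k$ linearly independent vectors are admissible. If $n$ were locally constant along all admissible directions, it would be locally constant, and hence constant. So there are $\gamma^*\in\Gamma$ and an admissible $v$ such that $r\mapsto n(\gamma^*+rv)$ is not constant on any interval around zero.

#### A.7.2 Construction of the Population

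Put $\gamma=\gamma^*+\eta v$ and $v_0=0$. With the slopes $s_j$ computed at $\gamma$, define
$$y_j=c_j-(c_j-c_{j-1})\frac{s_j-v_{j-1}}{v_j-v_{j-1}}.$$
Choose $0<\eta<1/4$ so small that $v$ is admissible at $\gamma^*+rv$ for $|r|\le\eta$, and $c_{j-1}<y_j<c_j-4\eta$ for every $j$. There are $0<\beta'<\beta<2\eta$ for which
$$e:=n(\gamma-\beta'v)-n(\gamma-\beta v)\neq0.$$
Since $e$ is a difference of distinct unit vectors,
$$e\cdot\nabla\Phi(\gamma-\beta'v)>0>e\cdot\nabla\Phi(\gamma-\beta v).\tag{9}$$

For $j\le k$, let $\kappa_j$ be uniform on a short interval centered at $y_j$ and contained in $(c_{j-1},c_j-4\eta)$. Let $\kappa_{k+1}$ be uniform on $[c_k+1,c_k+2]$. Put $q=(1+v_k)/4$. The population has three groups.

- Groups 1 and 2 each have probability $q$. Their laws are the mixtures of $\kappa_1,\dots,\kappa_{k+1}$ whose distribution functions at $(c_1,\dots,c_k)$ equal $v/(2q)+\sigma e$ and $v/(2q)-\sigma e$ respectively. These mixtures exist for small $\sigma>0$, because $0<v_1<\dots<v_k<2q$.
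- Group 3 has probability $1-2q>0$, and its law is uniform on $[c_k+3,c_k+4]$.

The population as a whole puts weight $v_j-v_{j-1}$ on $\kappa_j$. By the choice of $y_j$, its distribution function integrates to $\gamma_j-\gamma_{j-1}$ over $[c_{j-1},c_j]$. Its vector of gaps is therefore $\gamma$.

#### A.7.3 Weak Equity Violation

Take $B'=2q\beta'$ and $B=2q\beta$. At these budgets, feasible transfers to groups 1 and 2 are below $4\eta$, so nobody crosses a poverty line. Spending $b_1$ and $b_2$ in total on these two groups yields the gap vector
$$\gamma-\frac{b_1+b_2}{2q}\,v-\sigma(b_1-b_2)\,e.$$
Raising $b_1$ strictly lowers every gap, and hence strictly lowers $\Phi$. So every optimal policy spends the whole budget on groups 1 and 2.

Take $\sigma$ small. By (9) and continuity of $\nabla\Phi$, the objective is strictly decreasing in $b_1-b_2$ at budget $B'$, and strictly increasing in $b_1-b_2$ at budget $B$. Thus group 1 receives everything at $B'$ and nothing at $B$.

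After the transfers at $B'$, all of group 1 still lies below all of group 3. Yet the increment for group 1 is negative and the increment for group 3 is zero. This violates (2). ∎

### A.8 Removing the Null Sets

Suppose Assumption 1 holds. By Lemma 10, an undominated policy satisfies (3) outside a null set. Let $t$ be any bounded policy satisfying (3) outside a null set $N$. Following McShane (1934), set
$$\tilde t(x)=\sup_{x''\notin N}\big(t(x'')-D(x,x'')\big)_+.$$
Then $\tilde t$ is bounded and equals $t$ outside $N$. The triangle inequality $D(x,x'')\le D(x,x')+D(x',x'')$ shows that $\tilde t$ satisfies (3) everywhere. By the last paragraph of Appendix A.5, a family of such policies satisfies (2) for all $x,x'$.

If $P(Z)$ depends only on the law of $Z\wedge c'$ for some line $c'$, then replacing $t$ by $t\wedge c'$ preserves optimality and (3). So boundedness can always be arranged for these measures. For the strictly convex losses in Theorem 2 of Sahoo et al., their proof bounds the optimal policy by $(L(0)-\inf L)/\lambda$, where $\lambda>0$ is the budget multiplier.

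## B Technical Proofs

### B.1 Proof of Lemma 8

Take $\mu,\nu\in\mathcal D$ with $G_\mu\le G_\nu$ and $P(\mu)>P(\nu)$. For an integer $m$, put $h=1/m$ and $M=m^2$. Obtain $\mu^h$ from $\mu$ by capping consumption at $Mh$ and then rounding randomly, without bias, to an adjacent multiple of $h$. Define $\nu^h$ in the same way. These operations preserve the gap curve at $0,h,\dots,Mh$.

Let $U\in[h,2h]$ have a continuous density on $\mathbb R$. For a law $\rho$ on $\{0,h,\dots,Mh\}$, write $P_h(\rho)=P(S+U)$, where $S\sim\rho$ is independent of $U$. By continuity, we can fix $m$ such that $P_h(\mu^h)>P_h(\nu^h)$.

Consider the laws $\rho$ on this grid that satisfy
$$G_\rho(jh)\le G_{\nu^h}(jh)\ \text{ for }0\le j\le M,\qquad P_h(\rho)\ge P_h(\mu^h).\tag{10}$$
They form a compact set containing $\mu^h$. Choose $\rho$ in this set to maximize $\sum_{j\le M}G_\rho(jh)$, and put $e_j=G_{\nu^h}(jh)-G_\rho(jh)\ge0$. Then $e_0=0$ and
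$$e_j-e_{j-1}=h\big\{\rho([jh,\infty))-\nu^h([jh,\infty))\big\}.\tag{11}$$
The second condition in (10) gives $\rho\ne\nu^h$, so some $e_j$ is positive. Let $j$ be the smallest index maximizing $e_j$. Then $e_j>e_{j-1}$, and $e_{j+1}\le e_j$ if $j<M$. By (11), $\rho$ has an atom at $jh$.

If $j=M$, move a little mass from $Mh$ to $(M-1)h$. On the grid, this raises the gap curve at $Mh$ and nowhere else. By monotonicity it does not lower $P_h$. So (10) is preserved, contradicting maximality. Hence $j<M$.

Now take mass $q\in(0,\delta]$ from $jh$ and split it equally between $(j-1)h$ and $(j+1)h$. Call the result $\rho'$. On the grid, the gap curve rises by $qh/2$ at $jh$ and is unchanged elsewhere. For small $q$, the first condition in (10) still holds. By maximality the second must fail, so
$$P_h(\rho')<P_h(\mu^h)\le P_h(\rho).$$
Take $S\sim\rho$ and $A\subseteq\{S=jh\}$ with $\Pr(A)=q$. Then $S+h\xi1_A$ has law $\rho'$. ∎

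### B.2 Proof of Lemma 9

By Markov's inequality the laws of $Z_{t_n}$ are tight. Pass to a subsequence converging weakly to $\nu$. Let $f_x(y)$ be a jointly measurable version of the conditional density. For every open set $O$ and every $K>0$,
$$\Pr(Z_{t_n}\in O)\le K\,\mathrm{Leb}(O)+\mathbb E\int(f_X(y)-K)_+\,dy.$$
By the portmanteau theorem, $\nu(O)$ obeys the same bound. The last term tends to zero as $K\to\infty$. So $\nu$ vanishes on Lebesgue-null sets, and $\nu\in\mathcal D$.

The theorem of Komlós (1967) states that every $L^1$-bounded sequence has a subsequence whose Cesàro means converge almost surely to an integrable limit. Pass to such a subsequence, with means $\bar t_n\to t$. By Fatou's lemma, $t$ costs at most $B$. By bounded convergence and convexity,
$$G_t(z)=\lim_nG_{\bar t_n}(z)\le\lim_n\frac1n\sum_{i\le n}G_{t_i}(z)=G_\nu(z).$$
Adding a nonnegative constant to $t$ brings its cost to $B$ and preserves this inequality. ∎

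### B.3 Proof of Lemma 10

Let $r>0$ be rational, and let $A\subset\mathbb R^d$ be a ball with rational center and radius. Define
$$\Delta(x)=r\,1\{x\in A,\ t(x)\ge r\},\qquad t_0=t-\Delta\ge0.$$
Regard $\Delta$ as a bounded policy for the population $(X,Y+t_0(X))$, and let $\hat\Delta$ be its projection in that population. By the first part of Proposition 5, whose proof does not use this lemma, $t'=t_0+\hat\Delta$ has the same cost as $t$ and satisfies $G_{t'}\le G_t$.

Suppose $t'\ne t$ with positive probability. Then the midpoint $t''=(t+t')/2$ satisfies $G_{t''}\le G_t$ and, by strict convexity, $R(t'')<R(t)$. So $t''$ dominates $t$, a contradiction. Hence $\Delta=\hat\Delta$ almost everywhere. In particular, (3) shows that outside a null set,
$$F_x\oplus t_0(x)\preceq F_{x'}\oplus t_0(x')\ \Longrightarrow\ \Delta(x')\le\Delta(x).\tag{12}$$
Discard these null sets for the countably many pairs $(r,A)$.

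Suppose that two remaining points satisfy $F_x\preceq F_{x'}\oplus a$ and $t(x')>(t(x)+a)_+$. Then $x\ne x'$, since $F_x\preceq F_x\oplus a$ forces $a\ge0$. Choose $A$ containing $x'$ but not $x$, and choose a rational $r$ with
$$0<r<t(x')-(t(x)+a)_+.$$
Then $t_0(x)=t(x)$ and $t_0(x')=t(x')-r\ge t(x)+a$, so the premise of (12) holds. But $\Delta(x')=r>0=\Delta(x)$, a contradiction. ∎

### B.4 Proof of Lemma 11

This is a version of a standard fact about convex law-invariant functionals. Suppose the transfer principle fails, and take the variables from Lemma 8. Consider the population $X=(\xi,1_A)$, $Y=V-h$. The policies $h+h\xi1_A$ and $h-h\xi1_A$ both produce the law of $V+h\xi1_A$, and their midpoint produces $V$. Convexity gives $P(V)\le P(V+h\xi1_A)$, contradicting Lemma 8. ∎
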